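# Worst-case L₂ risk over designs for rank regression and for the Wilcoxon-type BIC with strong signals

Claude

*Autonomous unpublished manuscript*

## Summary

When the signal is strong, the Wilcoxon-type generalized BIC and Schwarz's BIC have the L₂ risks of the Wilcoxon and least squares fits of the true model. For a fixed number $p$ of covariates, the corresponding asymptotic variance ratio never exceeds 125/108. We determine what remains of this guarantee when the design is unrestricted, leaving the intercept aside. Over all sample sizes, designs and error distributions of finite variance, the largest ratio of the two risks is of exact order $p$. For symmetric unimodal errors of variance $\sigma^2$, the largest risk of the Wilcoxon fit to $n$ observations is of exact order $\sigma^2\log n$, whereas that of least squares is below $\sigma^2$. Both orders are attained by contaminated normal errors whose contamination scale grows with $n$, on designs with $p$ proportional to $n$. We also bound the risk for all antisymmetric monotone scores. For normal scores Winsorized at $\gamma\ge1$, and symmetric unimodal errors of kurtosis at most 30, the largest risk is of exact order $\sigma^2(1+\gamma^{-2}\log n)$. On this class of errors, ordinary normal scores therefore remove the logarithm on every design.

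*Some key words:* BIC; Contaminated normal distribution; Hodges–Lehmann bound; L₂ risk; Normal scores; Rank; Wilcoxon inference.

## 1. Introduction

Rank methods are usually recommended because they can gain much over least squares and can lose very little. Hodges & Lehmann (1956) showed that the asymptotic relative efficiency of Wilcoxon scores is at least 0.864; Chernoff & Savage (1958) showed that that of normal scores is at least one; Jaeckel (1972) obtained the same efficiencies in regression by minimizing a convex dispersion; and Wang (2009) brought them into model selection. Her Wilcoxon-type generalized BIC is compared with Schwarz's BIC through the L₂ risk of the fitted mean. With $p$ and the error density $f$ fixed, the efficiency she obtains is

$$12\sigma^2\Big\{\int f^2(x)\,dx\Big\}^2, \tag{1}$$

and contaminated normal errors illustrate the gain.

The L₂ risk is defined for every design and sample size, and for least squares it depends on the design only through $p/n$. It is therefore natural to ask whether the comparison holds, at least up to a constant, with no condition on the design.

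Earlier work on robust regression with many covariates does not settle this. Huber (1973) observed that under asymmetric errors the biases of an M-estimator can accumulate as $p$ grows, and our asymmetric example builds on that idea. Portnoy (1984) and Mammen (1989) gave limit theory under growth and design conditions; El Karoui et al. (2013) treated Gaussian designs; Wang et al. (2020) proved finite-sample bounds for penalized Wilcoxon regression under conditions on the covariates and the error density; and d'Orsi et al. (2021) obtained the rate $p/n$ for Huber's estimator when the errors are symmetric and the column space contains no nearly sparse vector. For the absolute loss, Barzilai & Shamir (2026) showed that minimum-norm interpolation can fail on sub-Gaussian designs. Huang et al. (2026) showed that a leverage-weighted fit has residual sum of squares within a factor of order $p$ of the minimum, which is a different comparison from that of estimation errors.

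This paper gives examples in which the comparison fails, and upper bounds showing that the examples are extremal up to constants. The failure occurs although the true model is selected. It is thus unrelated to the known loss from consistent selection at small coefficients (Leeb & Pötscher, 2008).

## 2. Rank regression and its L₂ risk

Let $Y=\alpha1_n+X\beta+\epsilon$, where $X$ is a centred $n\times p$ matrix of rank $p\ge1$. The errors are independent, with common distribution $F$ and variance $\sigma^2\in(0,\infty)$. Scores are numbers $a_1\le\cdots\le a_n$ with $a_{n+1-i}=-a_i$ and $\sum a_i^2=n$. The largest score is denoted by $b$, so $b\ge1$. The rank estimator $\hat\beta$ minimizes $D(Y-X\beta)$, where

$$D(r)=\max_\pi\sum_{i=1}^n a_{\pi(i)}r_i .$$

The maximum is over permutations and is attained by any ranking of $r$. The function $D$ is a norm on centred vectors, is unchanged by adding a constant, and satisfies $D(r)\le b\|r\|_1$. Wilcoxon scores are linear in $i$. They have $b^2<3$ and make $D(r)$ proportional to $\sum_{i<j}|r_i-r_j|$.

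With $\|\cdot\|$ the Euclidean norm, define

$$R_a(X,F)=n^{-1}E\|X(\hat\beta-\beta)\|^2 .$$

We write $R_{\rm W}$ for Wilcoxon scores. The least squares counterpart is $R_{\rm LS}=p\sigma^2/n<\sigma^2$. All our bounds hold for every measurable choice of minimizer. Estimating $\alpha$ adds a nonnegative term, so the lower bounds also apply to the risk of the whole fitted mean.

These quantities are the risks of the selection criteria under strong signals. A rank-based BIC chooses the submodel $\nu$, of dimension $d_\nu$, that minimizes $D(Y-X_\nu\hat\beta_\nu)+\lambda d_\nu$. In Wang (2009), $\lambda$ is a multiple of $\log n$. Fix any $\lambda\ge0$, let the full model be a candidate, and break ties equivariantly. Take $\beta=t\beta_0$, where $\beta_0$ has no zero component, and let $t\to\infty$. For each $\epsilon$ the full model is eventually chosen. Comparison with the full model shows that the selected estimator always satisfies $D\{X(\hat\beta-\beta)\}\le2D(\epsilon)+\lambda p$. By dominated convergence its risk tends to $R_a$. In the same way the risk of Schwarz's BIC tends to $R_{\rm LS}$.

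Throughout, $C$ is a positive absolute constant that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## 3. Lower bounds

### 3·1. *Contaminated normal errors*

Consider the error density

$$f(x)=(1-\delta)\phi(x)+\delta c^{-1}\phi\{(x-\Delta)/c\}, \tag{2}$$

where $\phi$ is the standard normal density. For $\Delta=0$ this is the symmetric unimodal family used by Wang (2009, §4·2). The leverages of a design are the diagonal entries of the projection on the columns of $(1_n,X)$.

THEOREM 1. *Fix an odd integer $k\ge1$ and put $\delta=1/(10k)$. There is a constant $C_k$ with the following property. Let $n\ge C_k$ and $c\ge n$, and suppose that the scores satisfy*

$$b^2\le\log n,\qquad \max_i(a_{i+1}-a_i)\le n^{-1/2},\qquad (k+1)a_{n-\lfloor n/(4k)\rfloor}-(k-1)b\ge1. \tag{3}$$

*Then, in each of the following cases, there is a design with $n$ rows and all leverages at most $1/k$ on which the errors (2) give the stated risk.*

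*(i) If $\Delta=0$, then $R_a\ge\sigma^2\log n/(C_kb^2)$.*

*(ii) If $\Delta=c$, then $R_a\ge\sigma^2n/(C_kb^2)$, and the design has $p=\lfloor n/(10k^2)\rfloor$.*

Wilcoxon scores satisfy (3) for every fixed $k$ once $n$ is large. Indeed, the left-hand side of the last condition is $2b\{1-(k+1)\lfloor n/(4k)\rfloor/(n-1)\}$, whose limit is at least $\sqrt3$.

For $k=1$, part (i) concerns symmetric 10% contamination. There the efficiency (1) is of order $c^2$, yet the actual efficiency $R_{\rm LS}/R_{\rm W}$ is at most $C/\log n$.

Letting $k$ grow slowly with $n$ gives designs whose largest leverage tends to zero, together with symmetric unimodal errors that depend on $n$, for which

$$R_{\rm LS}/\sigma^2\to0,\qquad R_{\rm W}/\sigma^2\to\infty .$$

The first limit holds because $p/n\le1/k$. There is no conflict with (1), in which $p$ and $f$ are fixed.

### 3·2. *An informal description of the designs*

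When $c$ is large, most errors are nearly tied, and the dispersion behaves like an $\ell_1$ norm. We give many observations their own parameters and then constrain the sums of these parameters over $m$ blocks. The fit can meet the constraints by adjusting many observations slightly, or by misfitting a few special ones. We make the second option cheaper.

With asymmetric errors a single block sum is of order $n$, and this gives part (ii). With symmetric errors each block sum is of order $(n/m)^{1/2}$, so the absolute sums total about $(nm)^{1/2}$. We arrange that a fixed fraction of this total falls on one fitted value, whose position depends on the data. This takes $e^{O(m)}$ special observations, so $m$ can be of order $\log n$. The proof is in the Appendix.

## 4. Upper bounds

### 4·1. *Arbitrary errors*

The next result is a Hodges–Lehmann bound that needs no density, no symmetry and no condition on the design or the sample size.

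THEOREM 2. *For every $n$, every design of rank $p$ and every $F$ of finite variance, $R_{\rm W}\le Cp\,R_{\rm LS}$.*

The proof pairs the observations at random, which makes the errors symmetric. Linear programming duality then replaces them by errors from one fixed bounded distribution. A comparison of volumes, in place of a covering argument, avoids logarithmic factors.

COROLLARY 1. *The supremum of $R_{\rm W}/R_{\rm LS}$ over all $n$, all designs of rank $p$ and all $F$ of finite variance lies between $p/C$ and $Cp$.*

For large $p$ the lower bound is Theorem 1(ii) with $k=1$ and $n=10p$. For the remaining $p$, use the saturated design $n=p+1$, on which all fits coincide.

### 4·2. *Symmetric errors and the choice of scores*

Let $S(j)$ be the sum of the $j$ largest scores, and put

$$M=\max_{1\le j\le n/2}\frac{\log(en/j)}{\{S(j)/j\}^2},\qquad \kappa=n^{-1}\sum_{i=1}^na_i^4 .$$

Thus $M$ measures how far the extreme scores fall short of normal scores.

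THEOREM 3. *For all scores as in §2, every design and every symmetric unimodal $F$,*

$$R_a\le CM\min\{b^2\sigma^2,\ (\kappa E\epsilon_1^4)^{1/2}\}.$$

The idea is that the pattern of large residuals has small entropy, so a small perturbation of the errors can hide it. By symmetry, hiding the pattern must reduce the minimized dispersion by about the contribution of those residuals. A smoothing inequality limits this reduction at all scales together, so that summing over scales costs no further logarithm.

For $1\le\gamma\le\infty$, let $R_\gamma$ be the risk for scores proportional to $\Phi^{-1}\{i/(n+1)\}$ clipped to $[-\gamma,\gamma]$, where $\Phi$ is the standard normal distribution function.

COROLLARY 2. *Let $n\ge2$, and take suprema over all designs with $n$ rows.*

*(i) Over all symmetric unimodal $F$ of finite variance, $\sup R_{\rm W}/\sigma^2\asymp\log n$.*

*(ii) Over all symmetric unimodal $F$ with $E\epsilon_1^4\le30\sigma^4$, and uniformly in $1\le\gamma\le\infty$,*

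$$\sup R_\gamma/\sigma^2\asymp1+\gamma^{-2}\log n .$$

The largest score limits the influence of an outlying response, which accounts for the stability seen in Wang (2009, §6). Part (ii) gives the price of that stability in the Winsorized family. The worst-case risk stays within a constant multiple of that of least squares if and only if $\gamma$ is at least of order $(\log n)^{1/2}$.

## 5. Discussion

The examples are extremal constructions. They have $p$ proportional to $n$, severe contamination and small constants, and we do not suggest that they describe typical data. They show that an extension of the risk comparison to growing models must restrict the design or the errors. For Wilcoxon scores, symmetry, unimodality and vanishing leverage together are not enough.

Two questions remain open. First, Theorem 3 compares the risk with $\sigma^2$ rather than $p\sigma^2/n$, so it does not determine the worst efficiency under symmetric errors when $p=o(n)$. Secondly, Theorem 1 requires the scores to have small increments, and we do not know the exact worst-case risk for general unbounded scores.

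## Appendix

### *Proof of Theorem 1*

We use the following form of Dvoretzky's theorem (Figiel et al., 1977). For $0<\zeta<1/2$ there is a matrix $\Gamma$ with at most $Cm\zeta^{-3}$ rows such that

$$(1-\zeta)\|d\|\le\|\Gamma d\|_1\le\|d\|\qquad(d\in\mathbb R^m). \tag{A1}$$

LEMMA 1. *For every sufficiently large multiple $m$ of 4, there are $N\le e^{4m}$, a subspace $U\subset\mathbb R^N$ and a linear map $A:U\to\mathbb R^m$ with the following properties. First,*

$$\psi(g)=\min\{\|w\|_1:w\in U,\ Aw=g\}\le\|g\|_1\qquad(g\in\mathbb R^m).$$

*Secondly, let $s=3m/4$ and suppose that the decreasingly ordered absolute entries of $g$ satisfy*

$$g_{(1)}\le m,\qquad g_{(s)}\ge1/4,\qquad g_{(s)}-g_{(s+1)}\ge m^{-3}. \tag{A2}$$

*Then every $w\in U$ with $Aw=g$ and $\|w\|_1\le\psi(g)+4^{-m}$ has $\|w\|_\infty\ge m/50$.*

*Proof. Step 1: construction.* Put $q=m/4$ and $\zeta=2^{-m}$. Let $\theta$ range over the vectors in $\{0,\pm1\}^m$ with $s=3q$ nonzero entries. A completion of $\theta$ is a vector $y\in\{\pm1\}^m$ that agrees with $\theta$ on its support. The free parameters are a vector $d_0\in\mathbb R^m$ and a real number $\lambda_{\theta y}$ for each $\theta$ and each of its completions. Set

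$$t_\theta=\sum_y\lambda_{\theta y},\qquad d_\theta=\sum_y\lambda_{\theta y}y,\qquad L_\theta=\sum_y|\lambda_{\theta y}| .$$

The vector $w$ lists $d_0$ and all the $2q\lambda_{\theta y}$, $(q-\tfrac12)t_\theta$ and $\zeta\Gamma d_\theta$. These vectors form $U$, and $Aw=d_0+\sum_\theta d_\theta$. For large $m$,

$$N\le m+3^m(2^m+1+Cm8^m)\le e^{4m}.$$

Taking $d_0=g$ and all other parameters zero gives $\psi(g)\le\|g\|_1$.

*Step 2: decomposition of the norm.* We use $\Gamma$ only through (A1), so we may assume $g_1\ge\cdots\ge g_m\ge0$. Let $z_l$ equal $1$ for $l<s$, $1/2$ for $l=s$ and $0$ for $l>s$. If $Aw=g$, then

$$\|w\|_1=\langle z,g\rangle+T+\zeta\sum_\theta\|\Gamma d_\theta\|_1,$$

where

$$T=\|d_0\|_1-\langle z,d_0\rangle+\sum_\theta T_\theta,\qquad T_\theta=2qL_\theta+(q-\tfrac12)|t_\theta|-\langle z,d_\theta\rangle .$$

The entries of $d_\theta$ have modulus $|t_\theta|$ on the support of $\theta$, and at most $L_\theta$ at the other $q$ positions. Hence $\langle z,d_\theta\rangle\le(3q-\tfrac12)|t_\theta|+q(L_\theta-|t_\theta|)$, so that $T_\theta\ge q(L_\theta-|t_\theta|)\ge0$. It follows that

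$$\sum_lz_l(L_\theta-d_{\theta l})=T_\theta+(q-\tfrac12)(L_\theta-|t_\theta|)\le2T_\theta . \tag{A3}$$

Let $u_l=\min(g_l,g_s)$, and let $\theta^*$ have ones in its first $s$ positions. The vector $u/g_s$ is a convex combination of completions of $\theta^*$. Representing $u$ in this way, with $d_0=g-u$, gives $T=0$. Thus $\psi(g)\le\langle z,g\rangle+\zeta\|u\|$, and any $w$ as in the lemma satisfies

$$T+\zeta(1-\zeta)\sum_\theta\|d_\theta\|\le\zeta\|u\|+\zeta^2. \tag{A4}$$

*Step 3: only $\pm\theta^*$ contribute.* Call a quantity negligible if it is at most $\zeta$ times a fixed polynomial in $m$. Since $\|u\|\le m^{3/2}$, (A4) shows that $T$ and $\sum\|d_\theta\|-\|u\|$ are negligible.

Put $d=\sum d_\theta$. For $l\ge s$ we have $|d_l-u_l|=|d_{0l}|\le2T$. For $l\le s$, (A3) places $d_l$ between $\sum L_\theta-4T$ and $\sum L_\theta$, so $|d_l-d_s|\le4T$. Therefore $\|d-u\|_\infty\le6T$. With $\hat u=u/\|u\|$, it follows that

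$$\sum_\theta\big(\|d_\theta\|-\langle\hat u,d_\theta\rangle\big)=\frac12\sum_{\theta:\,d_\theta\ne0}\|d_\theta\|\,\Big\|\frac{d_\theta}{\|d_\theta\|}-\hat u\Big\|^2$$

is negligible.

Suppose that $\theta\ne\pm\theta^*$. Then either $|d_{\theta l}|=|d_{\theta j}|$ for some $l\le s<j$, or $d_{\theta l}=-d_{\theta j}$ for some distinct $l,j\le s$. In both cases (A2) puts $d_\theta/\|d_\theta\|$ at distance at least $m^{-3}/(2\|u\|)\ge m^{-5}$ from $\hat u$. Hence $\sum_{\theta\ne\pm\theta^*}\|d_\theta\|$ is negligible.

The first coordinate of $d$ now gives $|t_{\theta^*}|+|t_{-\theta^*}|\ge1/4-o(1)$. So $\|w\|_\infty\ge(q-\tfrac12)\{1/8-o(1)\}\ge m/50$. □

*Proof of Theorem 1.* Order symbols refer to $n\to\infty$. They may depend on $k$, but not on $c$ or the scores.

*Step 1: the design.* In case (i), apply Lemma 1 with $m=4\lfloor(\log n)/200\rfloor$, so that $N\le n^{0.08}$ and $4^m\le n^{0.03}$. In case (ii), take $m=N=1$, $U=\mathbb R$, $Aw=w$ and $\psi(g)=|g|$. Put $\ell=\lfloor n/(10k^2m)\rfloor$.

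A cell is a set of $k$ rows. Divide the rows into $m\ell$ source cells, arranged in $m$ blocks of $\ell$ cells, a further $N$ collector cells, and the remaining reference rows. Let $B:\mathbb R^{m\ell}\to\mathbb R^m$ form block sums. For $u\in\mathbb R^{m\ell}$ and $w\in U$ with $Bu=Aw$, let $v(u,w)$ equal $u_j$ on source cell $j$, $-w_i/(8kb)$ on collector cell $i$, and zero on the reference rows.

The column space of $X$ consists of the centred versions of these vectors. They are constant on each cell and on the reference rows, so all leverages are at most $1/k$. In case (ii), $p=\ell$. The estimation error $X(\hat\beta-\beta)$ is the centred version of a $v(u,w)$ that minimizes $D\{\epsilon-v(u,w)\}$.

*Step 2: the errors.* Divide the errors by $c$, so that $\sigma^2\le1$. Let $e_i=\epsilon_i$ if observation $i$ comes from the contaminating component, and $e_i=0$ otherwise. With probability tending to one, $\|\epsilon-e\|_1\le1$, $\|e\|_\infty\le\log n$, and at most $n/(8k)$ of the $e_i$ are nonzero.

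Let $u^0_j$ be the median of $e$ on source cell $j$, and put $g=Bu^0$. The $u_j^0$ are independent. In each case their common distribution depends only on $k$, has all moments and has variance $\sigma_k^2>0$.

In case (i) they have mean zero, and $g/(\sigma_k\ell^{1/2})$ satisfies (A2) with probability tending to one. The first condition follows from Chebyshev's inequality. The second follows from the central limit theorem and the law of large numbers, because $2\Phi(-1/4)>3/4$. By the Berry–Esseen theorem and a union bound over pairs, the third fails with probability $O\{m^2(m^{-3}+\ell^{-1/2})\}$.

In case (ii), ${\rm pr}(e_i>t)>{\rm pr}(e_i<-t)$ for all $t>0$. The median inherits this inequality, so $Eu^0_j>0$. Hence $g/n$ converges in probability to a positive constant.

From now on we work on an event of probability at least $1/2$ on which all the relevant properties hold.

*Step 3: a lower bound for the dispersion.* Write $x=u^0-u$, so that the constraint becomes $Bx+Aw=g$. Let $r^0$ equal $e_i$ on the reference rows, $e_i-u_j^0$ on source cell $j$, and zero on the collector cells. Let $\bar x$ equal $x_j$ on source cell $j$, and let $\bar w$ equal $w_i/(8kb)$ on collector cell $i$, both being zero elsewhere. Then

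$$|D\{\epsilon-v(u,w)\}-D(r^0+\bar x+\bar w)|\le b(1+kN\log n). \tag{A5}$$

Choose a ranking of $r^0$ in which, among its zeros, source rows with $x_j\ge0$ come highest and source rows with $x_j<0$ come lowest. At most $n/(4k)$ rows are source rows or have $r_i^0\ne0$. In a source cell with $x_j\ge0$, at least $(k+1)/2$ rows have $r_i^0\ge0$, and these receive scores of at least $a_{n-\lfloor n/(4k)\rfloor}$. By (3), the scores in that cell sum to at least $1/2$. If $x_j<0$, they likewise sum to at most $-1/2$. Therefore

$$D(r^0+\bar x)\ge D(r^0)+\|x\|_1/2 .$$

Next take a ranking of $r^0+\bar x$. Move the collector rows to the top or the bottom according to the sign of $\bar w$, and keep the order of the other rows. Put $\omega=kNn^{-1/2}$. The collector rows receive scores of the correct sign and of modulus at least $b-\omega$. Every other rank moves by at most $kN$, so its score changes by at most $\omega$. Each increment $a_{i+1}-a_i$ is crossed by at most $2kN$ of these rows, so their changes total at most $4kNb$. Since $\|r^0\|_\infty\le2\log n$ and $b\ge1$,

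$$D(r^0+\bar x+\bar w)\ge D(r^0)+(\tfrac12-k\omega)\|x\|_1+\tfrac18(1-\omega)\|w\|_1-8kNb\log n. \tag{A6}$$

*Step 4: conclusion.* The choice $x=0$, with $w$ attaining $\psi(g)$, makes the left-hand side of (A6) at most $D(r^0)+\psi(g)/8$. By (A5) and (A6), every minimizer therefore satisfies

$$2\|x\|_1+\|w\|_1\le\psi(g)+\eta_n,\qquad \eta_n=O\{\omega\psi(g)+Nb\log n\}.$$

Choose $w^*\in U$ with $Aw^*=Bx$ and $\|w^*\|_1\le\|Bx\|_1\le\|x\|_1$. Then $A(w+w^*)=g$, and

$$\psi(g)\le\|w+w^*\|_1\le\psi(g)+\eta_n-\|x\|_1 .$$

In particular, $\|w^*\|_1\le\eta_n$.

In case (i), $\psi(g)\le m^2\sigma_k\ell^{1/2}$, so $\eta_n=O(n^{0.09})=o(4^{-m}\ell^{1/2})$. Lemma 1, after rescaling, gives $\|w\|_\infty\ge\sigma_k\ell^{1/2}m/50-\eta_n$, which is of order $(n\log n)^{1/2}$. In case (ii), $\eta_n=O(n^{1/2})$, and $|w|\ge|g|-\eta_n$ is of order $n$.

Finally, $v(u,w)$ has a zero entry and an entry of modulus $\|w\|_\infty/(8kb)$. Its centred version therefore has squared norm at least $\|w\|_\infty^2/(128k^2b^2)$. Both bounds follow. □

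### *Proof of Theorem 2*

Take $\sigma=1$. The second step of the next lemma is a variant of the exponential-moment method for Gibbs posteriors; see Zhang (2006).

LEMMA 2. *Let $\xi_1,\ldots,\xi_m$ be independent copies of $\epsilon_1-\epsilon_2$, let $y$ be an independent vector of independent random signs, and let $U\subset\mathbb R^m$ be a subspace of dimension at most $p$. Then*

$$G=\sup_{u\in U}\{\langle y,u\rangle/4+\|\xi\|_1-\|\xi-u\|_1\}$$

*satisfies $EG^2\le Cp^2$.*

*Proof. Step 1: reduction to bounded errors.* By Chebyshev's inequality, $\epsilon_1$ lies in an interval of length 4 with probability at least $3/4$. For $0<t\le1$, divide this interval into at most $5/t$ pieces of length at most $t$. The Cauchy–Schwarz inequality gives ${\rm pr}(|\xi_i|\le t)\ge9t/80\ge t/9$.

Write $\xi_i=s_iQ(V_i)$, where $s_i$ is a random sign, $V_i$ is an independent uniform variable on $(0,1)$ and $Q$ is the quantile function of $|\xi_i|$. Put $\rho_i=\min(9V_i,1)$. If $\rho_i<1$, then $|\xi_i|\le\rho_i$. Also ${\rm pr}(\rho_i=1)=8/9$ and $E\xi_i^2=2$. Hence $E(\xi_i^2\mid\rho_i)\le9\rho_i^2/4$.

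Linear programming duality gives

$$G=\min\Big\{\sum_i(1-s_iz_i)|\xi_i|:\ z\in[-1,1]^m,\ z+y/4\perp U\Big\}.$$

Define $\tilde G$ as $G$, but with $s_i\rho_i$ in place of $\xi_i$. An optimal $z$ for $\tilde G$ can be chosen as a function of $(s,\rho,y)$, and it is feasible for $G$. Minkowski's inequality, conditionally on $(s,\rho,y)$, yields $EG^2\le9E\tilde G^2/4$.

*Step 2: the bounded case.* Let $l_i(t)=|s_i\rho_i-t|-\rho_i-y_it/4$. Its mean $\lambda(t)$ equals $t^2/18$ for $|t|\le1$ and $|t|-17/18$ otherwise. With $\eta=1/30$,

$$E\exp\{-\eta l_i(t)\}\le\exp\{-\eta\lambda(t)/2\}. \tag{A7}$$

For $|t|\le8$, this follows from Hoeffding's lemma, since $|l_i(t)|\le5|t|/4$ and $t^2\le18\lambda(t)$. For $|t|>8$, it holds because $l_i(t)\ge3|t|/4-2\ge\lambda(t)/2$.

Put $L(u)=\sum l_i(u_i)$ and $\Lambda(u)=\sum\lambda(u_i)$. Let $P$ be the probability measure on $U$ with density $Z^{-1}e^{-\eta\Lambda/2}$, and put $T=Z^{-1}\int_Ue^{-\eta L(u)}du$. By (A7), $ET\le1$, so $E(\log_+T)^2\le2$.

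Let $\hat u$ minimize $L$ on $U$, so that $L(\hat u)=-\tilde G$. Substitute $(\hat u+u)/2$ for $u$ in the integral. Convexity of $L$, the bound $\Lambda\ge0$ and Jensen's inequality give

$$T\ge2^{-p}e^{\eta\tilde G/2}Z^{-1}\int_Ue^{-\eta L(u)/2}du\ge2^{-p}\exp\Big\{\frac\eta2\Big(\tilde G-\int L\,dP\Big)\Big\}.$$

Thus $0\le\tilde G\le C(p+\log_+T)+\int L\,dP$.

Since $\|u\|^2\le18\Lambda(u)+4\Lambda(u)^2$, we have

$$\{EL(u)^2\}^{1/2}\le\Lambda(u)+5\|u\|/4\le C\{1+\Lambda(u)\}.$$

Convexity and integration by parts give $\int\Lambda\,dP\le\int\langle u,\nabla\Lambda\rangle dP\le2p/\eta$. Minkowski's inequality completes the proof. □

*Proof of Theorem 2.* Following Hoeffding (1963), choose $m=\lfloor n/2\rfloor$ disjoint ordered pairs of observations uniformly at random. Let $Jr\in\mathbb R^m$ be the vector of within-pair differences of $r$. Then $E_J\|Jr\|_1$ is proportional to $D(r)$. Hence $v=X(\hat\beta-\beta)$ satisfies $E_J(\|J\epsilon-Jv\|_1-\|J\epsilon\|_1)\le0$.

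Let $G(J,y)\ge0$ be the variable in Lemma 2 for $\xi=J\epsilon$, with $U$ the column space of $JX$. Then

$$|\langle y,Jv\rangle|/4\le\|J\epsilon-Jv\|_1-\|J\epsilon\|_1+G(J,y)+G(J,-y).$$

Averaging over $J$ and $y$, and using Khintchine's inequality, gives $E_J\|Jv\|\le CE_{J,y}G(J,y)$.

Consider the vector whose $i$th entry is $v_i$ minus the entry of its partner, or zero if $i$ is unpaired. Its norm is $\sqrt2\|Jv\|$. Because $v$ is centred, its mean is $2mv/(n-1)$. Jensen's inequality gives $\|v\|\le\sqrt2E_J\|Jv\|$. By Minkowski's inequality and Lemma 2, $E\|v\|^2\le Cp^2$. □

### *Proof of Theorem 3*

The next lemma uses the envelope of Moreau (1965).

LEMMA 3. *Let $K$ be a compact convex set in the Euclidean ball of radius $L$ about the origin, let $h_0(x)=\max_{y\in K}\langle y,x\rangle$, and let $u$ be a bounded random vector. There is a function $\Omega\ge0$ with $\int_0^\infty\Omega(t)t^{-2}dt\le L^2$ such that, for every conditional expectation $\bar u$ of $u$ and every $t>0$,*

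$$Eh_0(u)-Eh_0(\bar u)\le\Omega(t)+t^{-1}E\|u-\bar u\|^2 .$$

*Proof.* The function $h_t(x)=\max_{y\in K}\{\langle y,x\rangle-t\|y\|^2/2\}$ is convex in $(t,x)$. For $t>0$ its gradient in $x$ is Lipschitz with constant $1/t$. Put $g(t)=Eh_t(u)$ and $\Omega(t)=g(0)-2g(t)+g(2t)\ge0$.

Convexity in $t$ gives $h_0\ge2h_t-h_{2t}$. Jensen's inequality gives $Eh_{2t}(\bar u)\le g(2t)$. Since $E(u-\bar u\mid\bar u)=0$, the gradient bound gives $Eh_t(\bar u)\ge g(t)-E\|u-\bar u\|^2/(2t)$. These three facts prove the inequality.

Finally, $\varphi(t)=\{g(0)-g(t)\}/t$ lies in $[0,L^2/2]$, and $\Omega(t)t^{-2}=2\{\varphi(t)-\varphi(2t)\}/t$. The integral over any interval $[t_0,t_1]$ is therefore at most $2\int_{t_0}^{2t_0}\varphi(t)t^{-1}dt\le L^2\log2$. □

We also use Talagrand's (1996) inequality: any distribution on $\mathbb R^n$ can be coupled with the standard normal so that the mean squared distance is at most twice its Kullback–Leibler divergence from the standard normal. Applying the contraction $2\Phi-1$ to each coordinate gives the same statement for the uniform distribution on $[-1,1]^n$.

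*Proof of Theorem 3. Step 1: normalization.* By Khintchine's representation of unimodal distributions, $\epsilon_i=s_iu_i$, where $u_i$ is uniform on $[-1,1]$ and independent of $s_i\ge0$. Here $Es_i^2=3\sigma^2$ and $Es_i^4=5E\epsilon_i^4$. Put

$$L^2=\max_\pi\sum_ia_{\pi(i)}^2s_i^2\ge\|s\|^2 .$$

Then $EL^2\le3nb^2\sigma^2$, and the Cauchy–Schwarz inequality gives $EL^2\le n(5\kappa E\epsilon_1^4)^{1/2}$. It therefore suffices to show that $v=X(\hat\beta-\beta)$ satisfies $E(\|v\|^2\mid s)\le CML^2$. The case $s=0$ is trivial. Otherwise condition on $s$ and rescale so that $ML^2=n$.

We may take $v$ to be a minimizer of largest norm, chosen as an odd function of $u$. Let $r$ be $\epsilon-v$ minus its median, so that $r$ is also odd in $u$. As $v$ is centred, $\|v\|\le\|\epsilon\|+\|r\|$. Taking $j=\lfloor n/2\rfloor$ in the definition of $M$ shows that $M\ge1$, whence $\|\epsilon\|^2\le n$. We must show that $E\|r\|^2\le Cn$.

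Let $K_\pm(\lambda)\le n/2$ count the indices with $\pm r_i>\lambda$, and set $S(0)=0$. Then

$$D(r)=\int_0^\infty[S\{K_+(\lambda)\}+S\{K_-(\lambda)\}]\,d\lambda. \tag{A8}$$

For $1\le j\le n/2$ we have $S(j)\ge j\{\log(en/j)/M\}^{1/2}$. Consequently

$$M^{-1/2}\|r\|_1\le D(r)\le D(\epsilon)\le n^{1/2}\|s\|\le nM^{-1/2}. \tag{A9}$$

In particular, $K_\pm(\lambda)\le n/\lambda$.

For $\lambda\ge e$, let $q_\lambda$ have entries ${\rm sign}(r_i)(|r_i|-\lambda)_+$. Put

$$A(\lambda)=ED(q_\lambda),\qquad B(\lambda)=E[S\{K_+(\lambda)\}+S\{K_-(\lambda)\}].$$

Applying (A8) to $q_\lambda$ gives

$$A(\lambda)=\int_\lambda^\infty B(x)\,dx,\qquad E\|q_\lambda\|_1\le(M/\log\lambda)^{1/2}A(\lambda). \tag{A10}$$

Both $A$ and $B$ vanish for $\lambda\ge n$.

*Step 2: hiding the large residuals.* Fix $\lambda\ge e$, and round each entry of $q_\lambda$ towards zero to a multiple of $\lambda/4$. The resulting vector $Q$ takes finitely many values and has mean zero. By (A8), applied to $q_\lambda-Q$, we have $ED(q_\lambda-Q)\le\lambda B(\lambda)/4$.

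To bound the Shannon entropy $H$ of $Q$, compare the distribution of $4Q/\lambda$ with the mass function on $\mathbb Z^n$ proportional to $\lambda^{-3\|j\|_1}$. Its normalizing constant is at most $\exp(3n\lambda^{-3})$. With (A10), this gives

$$H\le12(M\log\lambda)^{1/2}A(\lambda)/\lambda+3n\lambda^{-3}. \tag{A11}$$

Apply Talagrand's inequality to the distribution of $u$ given each value of $Q$. This produces a uniform vector $\tilde u$, independent of $Q$, with $E\|u-\tilde u\|^2\le2H$. The vector $\bar u=E(u\mid\tilde u)$ then satisfies $E\|u-\bar u\|^2\le2H$.

Let $\mathcal Z$ consist of the vectors in the convex hull of the permutations of $a$ that are orthogonal to the columns of $X$. Use Lemma 3 with $K=\{(s_iz_i)_{i\le n}:z\in\mathcal Z\}$. By duality, $h_0(u)=D(r)$.

Let $z\in\mathcal Z$ be a maximizer for $h_0(\bar u)$, chosen as a function of $\tilde u$. Then

$$E\langle z,Q\rangle=0,\qquad E\langle z,r\rangle=E\langle z,\epsilon\rangle=Eh_0(\bar u).$$

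The vectors $q_\lambda$ and $r-q_\lambda$ are ordered in the same way as $r$, so

$$D(r)=D(q_\lambda)+D(r-q_\lambda)\ge D(q_\lambda)+\langle z,r\rangle-\langle z,Q\rangle-D(q_\lambda-Q).$$

Taking expectations and applying Lemma 3, we obtain

$$A(\lambda)\le\Omega(t)+2H/t+\lambda B(\lambda)/4\qquad(t>0).$$

Choose $t=t(\lambda)=48(M\log\lambda)^{1/2}/\lambda$. By (A11),

$$A(\lambda)\le2\Omega\{t(\lambda)\}+\lambda B(\lambda)/2+nM^{-1/2}\lambda^{-2}. \tag{A12}$$

The function $\Omega$ does not depend on $\lambda$.

*Step 3: integration over $\lambda$.* Let $I=\int_e^\infty A(\lambda)(\log\lambda)^{-1/2}d\lambda$, which is finite, and put $\chi(\lambda)=\lambda(\log\lambda)^{-1/2}$. For $\lambda\ge e$, the derivative of $\chi$ lies between $(\log\lambda)^{-1/2}/2$ and $(\log\lambda)^{-1/2}$. Integration by parts gives

$$\int_e^\infty\chi(\lambda)B(\lambda)\,d\lambda\le eA(e)+I .$$

Since $1/t(\lambda)=\chi(\lambda)/(48M^{1/2})$, a change of variable gives

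$$\int_e^\infty\frac{\Omega\{t(\lambda)\}}{(\log\lambda)^{1/2}}\,d\lambda\le96M^{1/2}\int_0^\infty\frac{\Omega(t)}{t^2}\,dt\le96nM^{-1/2}.$$

Multiply (A12) by $(\log\lambda)^{-1/2}$ and integrate. As $A(e)\le nM^{-1/2}$ by (A9), the result is $I\le I/2+CnM^{-1/2}$. By (A10),

$$\frac12E\sum_i(|r_i|-e)_+^2=\int_e^\infty E\|q_\lambda\|_1\,d\lambda\le M^{1/2}I\le Cn .$$

Hence $E\|r\|^2\le Cn$. □

### *Proof of Corollary 2*

The saturated design has risk $(n-1)\sigma^2/n$ for all scores, and $M$ and $b$ are bounded in terms of $n$ alone. We may therefore assume that $n$ is large.

Wilcoxon scores have $S(j)/j\ge1/2$ for $j\le n/2$, so $M\le4\log(en)$. Part (i) follows from Theorem 3 and Theorem 1(i).

For part (ii), the root mean square of the clipped normal quantiles lies between $1/2$ and $6/5$, uniformly in $\gamma\ge1$. Standard normal tail bounds give $\kappa\le C$ and

$$S(j)/j\ge C^{-1}\min[\gamma,\{\log(en/j)\}^{1/2}]\qquad(1\le j\le n/2).$$

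Thus $M\le C(1+\gamma^{-2}\log n)$, and Theorem 3 gives the upper bound.

If $\gamma^2>(\log n)/4$, the saturated design gives the lower bound. Otherwise $b^2\le4\gamma^2\le\log n$, the increments of the scores are at most $2/\{n\phi(\gamma)\}=O(n^{-7/8})$, and $a_{n-\lfloor n/4\rfloor}\ge1/2$. Hence (3) holds with $k=1$. The density (2) with $\delta=1/10$ and $\Delta=0$ has kurtosis at most 30, so Theorem 1(i) applies. □
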